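# Spline enclosures of integral delay kernels can need doubly exponentially many pieces: a sharp bound

Claude

*Autonomous unpublished manuscript*

*Abstract*— Stability of an integral delay system can be certified by enclosing its kernel between two splines on a uniform grid and testing the resulting interval family. This paper bounds the cost of the enclosure itself, whichever test follows it. Let an $n\times n$ kernel coincide on $[0,T)$ with a fixed matrix polynomial of degree below $m$ whose characteristic roots have largest real part $\alpha>0$, and let it be arbitrary afterwards. For fixed $m$ and $T\to\infty$, every robustly stable enclosure by splines of degree below $m$ has at least $\exp\{(1-o(1))G(T)/(nm)\}$ pieces, where $G(T)\asymp e^{\alpha T}/T$ is given by an explicit Hankel norm. A construction attains this bound under a rank condition that is automatic for scalar systems. In particular, among scalar kernels equal to $1$ on $[0,T)$, the least number $N$ of pieces satisfies $\log N\sim e^T/(4mT)$.

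## 1. Introduction

Integral delay systems describe renewal processes and the internal dynamics of predictor-based controllers. Lyapunov–Krasovskii functionals give sufficient conditions for their stability (Melchor-Aguilar et al. (2010)), and the delay Lyapunov matrix gives a necessary and sufficient condition for a known kernel (Ortiz et al. (2021)). For general and uncertain kernels, Taghavian (2020) bounds each entry by splines with $N$ pieces of equal length $h$. The uniform grid makes the frequency response periodic up to a power of the frequency, and encirclements are then counted from a companion matrix of size $2N$. Several estimates in that method are conservative and could be sharpened. The question studied here is what the method would still cost if all of them were exact.

For a natural class of kernels the cost is doubly exponential, and the cause is the same periodicity. Theorem 1 shows that a stable $n\times n$ spline kernel of degree below $m$, bounded on an initial interval, has gain at most of order $h^{-nm}$ away from the imaginary axis. This holds however many pieces follow and however large they are. On the other hand, a kernel that starts with a long unstable polynomial segment can be stable only if its gain is doubly exponential in the length of the segment. Together these facts bound $N$ from below (Theorem 2). Theorem 3 matches the bound, including its leading constant, for fixed degree and under a rank condition. The results thus concern high-gain kernels, and show that on a uniform grid such gain cannot be produced by a few large coefficients.

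Several earlier limitations are related. Quadrature of a distributed delay can destroy stability (Engelborghs et al. (2001)). Stable compensators can require arbitrarily high order (Smith & Sondergeld (1986)). Geometric function theory limits discrete-time delayed feedback with any number of taps (Dmitrishin et al. (2018)). No lower bound on the resolution of spline enclosures appears to have been given. Two ideas are borrowed below. Interpolating the logarithm of a zero-free function is standard in strong stabilization (Ganesh & Pearson (1986), Gumussoy & Özbay (2009)). Lemma 2 is a Schottky-type inequality for a holomorphic curve omitting hyperplanes. In fixed dimension such inequalities go back to Dufresnoy (1944); see also Cherry & Eremenko (2011). The proof here adopts the potential-theoretic viewpoint of Eremenko & Sodin (1992) and gives a constant linear in the dimension.

Section 2 formulates the problem and section 3 proves the lower bound. Section 4 gives the matching construction, section 5 contains examples and section 6 concludes. Throughout, $j=\sqrt{-1}$, $\mathcal L$ is the Laplace transform, $*$ is convolution, and $H^2$, $H^\infty$ are the Hardy spaces of the right half plane.

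## 2. Preliminaries

Consider the system

$$x(t)=\int_0^{\bar\tau}A(\tau)x(t-\tau)\,d\tau, \tag{1}$$

whose *kernel* $A$ is a bounded measurable real $n\times n$ function, extended by zero beyond $\bar\tau$. Put $M=\mathcal LA$ and $\Delta(s)=\det(I-M(s))$. The kernel is *stable* if $\Delta$ has no zeros in $\operatorname{Re}s\ge0$.

A *spline* of order $m$ and step $h$ is a real matrix function on $[0,\infty)$ that is a polynomial of degree below $m$ on each interval $[kh,(k+1)h)$, and is a single polynomial from some point on. No continuity is required, and $M$, $\Delta$ are defined as above for $\operatorname{Re}s>0$. A spline vanishing on $[Nh,\infty)$ is a *spline kernel with $N$ pieces*. The bounds in Taghavian (2020, eq. (4)) are spline kernels of order $m=n_0+1$.

A *certificate* for a kernel $A$ is a pair of spline kernels with common $m,h,N$, such that $\underline A\le A\le\bar A$ entrywise and every kernel between $\underline A$ and $\bar A$ is stable. Any correct stability proof by spline enclosure exhibits a certificate. A stable spline kernel is its own certificate.

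Write $\nu=nm$. For a spline, integration by parts gives

$$M(s)=\sum_{l=0}^{m-1}P_l(e^{-hs})\,s^{-l-1}, \tag{2}$$

where the coefficient of $z^k$ in the matrix polynomial $P_l(z)$ is the jump of $A^{(l)}$ at $kh$, with $A=0$ on the negative axis. Hence

$$\xi^\nu\Delta(\xi/h)=\chi(e^{-\xi},\xi),\qquad \chi(z,\xi)=\det\Big(\xi^mI-\sum_{l}h^{l+1}P_l(z)\,\xi^{m-1-l}\Big). \tag{3}$$

The polynomial $\chi$ is monic of degree $\nu$ in $\xi$.

Fix a real matrix polynomial $A^\circ$ of degree below $m$, with transform $M^\circ$. Define

$$D(s)=s^m(I-M^\circ(s)),\qquad p(s)=\det D(s)=\prod_{i=1}^{\nu}(s-\mu_i).$$

**It is assumed throughout that $\alpha=\max_i\operatorname{Re}\mu_i>0$.** Raising $m$ only adds roots at zero. Put

$$g(t)=\sum_{\operatorname{Re}\mu_i=\alpha}e^{\mu_it},\qquad G(T)=\frac{\Gamma(T)}{2T}, \tag{4}$$

where $\Gamma(T)$ is the norm of the Hankel operator $y\mapsto\int_0^\infty g(T-t-u)y(u)\,du$ on $L^2(0,\infty)$. This operator is real and self-adjoint, and its range lies in the span of the functions $e^{-\mu_it}$ with $\operatorname{Re}\mu_i=\alpha$. Since distinct exponentials are linearly independent,

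$$G(T)\asymp e^{\alpha T}/T,\qquad G(T+o(1))\sim G(T)\qquad(T\to\infty). \tag{5}$$

If $\alpha$ is the only root with real part $\alpha$ and has multiplicity $r$, then $G(T)=re^{\alpha T}/(4\alpha T)$.

For $c\in\{0,1\}$ and large $\operatorname{Re}s$, Frullani's integral gives

$$\log\frac{p(s)}{(s+c)^\nu}=-\mathcal L\kappa_c(s),\qquad \kappa_c(t)=\sum_{i=1}^\nu\frac{e^{\mu_it}-e^{-ct}}{t}. \tag{6}$$

The function $\kappa_0$ does not depend on $m$. For $t\ge1$ one has $\kappa_c(t)=g(t)/t+O(e^{\alpha't})$ with some $\alpha'<\alpha$. Also $\int_1^Te^{\alpha t}(1/t-1/T)\,dt=O(e^{\alpha T}/T^2)$. Therefore

$$\int_0^T|\kappa_c(t)-g(t)/T|\,dt=o(G(T)). \tag{7}$$

Both terms have $L^1(0,T)$ norm $O(G(T))$. So (7) remains true when either term is multiplied by $e^{-\epsilon t}$ with $\epsilon=O(T^{-2})$.

The construction uses the following form of a classical theorem.

**Lemma 1 (Nehari (1957); see Partington (1988))**

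Let $(c_i,\mu_i)$ be finitely many pairs, closed under complex conjugation, with $\operatorname{Re}\mu_i>0$. There is $F\in H^\infty$, real on the positive axis, such that $\operatorname{ess\,sup}_\omega|F(j\omega)+\sum_i c_i/(j\omega-\mu_i)|$ equals the norm of the integral operator with kernel $\sum_ic_ie^{-\mu_i(t+u)}$ on $L^2(0,\infty)$.

## 3. Main results

By (3), the function $\xi^\nu\Delta(\xi/h)$ is a polynomial along every progression $\xi+2\pi j\mathbb Z$. The first step turns this fact into a growth estimate.

**Lemma 2**

Let $\chi(z,\xi)$ be a polynomial, monic of degree $\nu$ in $\xi$. Suppose that $f(\xi)=\chi(e^{-\xi},\xi)$ has no zeros in $\operatorname{Re}\xi>0$. Put $K=87\nu$ and

$$u_k(\xi)=\log|f(\xi+2\pi jk)|,\qquad V=\max_{0\le k<K}u_k .$$

Then for $x>0$ and real $y$,

$$0\le V(x/3+jy)\le7V(x+jy)+500\nu. \tag{8}$$

Proof:

The functions $u_k$ are harmonic, so $V$ and $w_k=V-u_k\ge0$ are subharmonic.

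Fix $\xi$. The polynomial $t\mapsto\chi(e^{-\xi},\xi+2\pi jt)$ equals $f(\xi+2\pi jt)$ at the integers. Its $\nu$-th difference has modulus $\nu!(2\pi)^\nu$ and is at most $2^\nu e^{V(\xi)}$. Thus $V\ge0$.

Let $t_0$ be a root of this polynomial and $t_1$ the nearest point of $[0,K-1]$. On that segment $|k-t_0|^2=(|k-t_1|+a)^2+b^2$, with $a,b\ge0$ independent of $k$. Hence

$$\frac{\max_{0\le k'<K}|k'-t_0|}{|k-t_0|}\le\frac{K-1}{|k-t_1|}.$$

Discard an integer nearest to $t_1$. The $i$-th nearest remaining integer is at distance at least $i/2$. The logarithms of the right side are nonnegative, and over the remaining $k$ their sum is at most

$$\log\frac{(2K-2)^{K-1}}{(K-1)!}\le K\log(2e)\le1.7K.$$

Summing over the roots gives a set $X(\xi)$ of at most $\nu$ indices such that

$$\sum_{k\notin X(\xi)}w_k(\xi)\le1.7\nu K. \tag{9}$$

Now map the half plane conformally onto the unit disk, sending $x+jy$ to $0$. The point $x/3+jy$ goes to a point of modulus $1/2$. By replacing the variable $\zeta$ with $r\zeta$ and letting $r\uparrow1$ at the end, we may assume that $V$ is bounded. Let $\langle\cdot\rangle_r$ denote the mean over $|\zeta|=r$, and define

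$$\Lambda=\sup_\varphi\big(\langle V\circ\varphi\rangle_{1/2}-V(\varphi(0))\big)<\infty,$$

where $\varphi$ ranges over the automorphisms of the disk. Both $\Lambda$ and (9) are unchanged when all $u_k$ are composed with an automorphism.

Apply the definition of $\Lambda$ twice. The mean of $V\big((\zeta+\zeta')/(1+\bar\zeta\zeta')\big)$ over $|\zeta|=|\zeta'|=1/2$ is then at most $V(0)+2\Lambda$. If $\zeta'=\zeta e^{j\theta}$ with $\theta$ fixed, the argument of $V$ runs uniformly over a circle of squared radius $8(1+\cos\theta)/(17+8\cos\theta)$. This exceeds $4/9$ when $\cos\theta\ge0$. Circular means of $V$ increase with the radius, so $\langle V\rangle_{2/3}\le V(0)+4\Lambda$.

The Poisson kernel of the disk of radius $2/3$ is at most $7$ on $|\zeta|\le1/2$. Hence every nonnegative $w$ that differs from $V$ by a harmonic function satisfies

$$w(\zeta)\le7w(0)+28\Lambda,\qquad|\zeta|\le1/2. \tag{10}$$

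Let $J$ be the complement of $X(0)$. For $|\zeta|=1/2$, use (9) on $J\setminus X(\zeta)$ and (10) on $J\cap X(\zeta)$:

$$\sum_{k\in J}w_k(\zeta)\le1.7\nu K+7\sum_{k\in J}w_k(0)+28\nu\Lambda .$$

Take the mean, subtract $\sum_{J}w_k(0)$ and use (9) at $0$. This gives

$$(K-\nu)\big(\langle V\rangle_{1/2}-V(0)\big)\le11.9\nu K+28\nu\Lambda .$$

The same holds for every $V\circ\varphi$. So $(K-29\nu)\Lambda\le11.9\nu K$, whence $28\Lambda\le500\nu$. Taking $w=V$ in (10) proves (8). ∎

The next theorem assumes nothing about the size of the spline beyond its initial interval, and that initial part need not be a single polynomial.

**Theorem 1**

Let $A$ be a spline of order $m$ and step $h\le T$ whose entries are bounded in modulus by $B$ on $[0,T)$. Suppose that $\Delta$ has no zeros in $\operatorname{Re}s>0$, and put $\gamma=\nu\log(\nu(2+BT))$. Then, with an absolute constant $C$,

$$\log|\Delta(s)|\le\nu\log^+\frac1{h|s|}+C\gamma\Big(1+\frac{\gamma}{T\operatorname{Re}s}\Big)^2,\qquad\operatorname{Re}s>0. \tag{11}$$

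Proof:

All constants in this proof are absolute. Let $\|\cdot\|$ be the sum of the moduli of the coefficients of a polynomial in $\xi$, and put

$$W(x)=\log\max_{|z|=e^{-x}}\|\chi(z,\cdot)\| .$$

The function $W$ is continuous, nonnegative and nonincreasing. Let $\xi=x+jy$ with $|y|\le\pi$. Direct evaluation, and Lagrange interpolation at the nodes $\xi+2\pi jk$ with $0\le k\le\nu$, give

$$(x+2\pi K)^{-\nu}e^{V(\xi)}\le\|\chi(e^{-\xi},\cdot)\|\le(\nu+1)(x+2\pi K)^\nu e^{V(\xi)} .$$

Since $\nu\log(2\nu+x)\le\gamma+\sqrt{\nu x}$ and $\nu\le2\gamma$, Lemma 2 yields

$$W(x/3)\le7W(x)+C\big(\gamma+\sqrt{\gamma x}\big). \tag{12}$$

Put $d=\lfloor T/h\rfloor$, and let $\chi_d$ consist of the terms of $\chi$ of degree below $d$ in $z$. By Markov's inequality, for $k<d$ the entries of the coefficient of $z^k$ in $h^{l+1}P_l$ are at most $2(2m^2)^lBh$ in modulus. Only these coefficients enter $\chi_d$. Bounding the determinant by the product of its row sums of coefficient moduli gives

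$$\|\chi_d(z,\cdot)\|\le\big(1+2\nu(2m^2)^mBT\big)^n\le e^{4\gamma},\qquad|z|\le1 .$$

The maximum principle for $(\chi-\chi_d)/z^d$ now gives

$$e^{W(x)}\le2e^{4\gamma}+e^{W(x/3)-2dx/3}. \tag{13}$$

Suppose that $W(x)=4\gamma+\log3$. By (13) and (12), $2dx/3\le W(x/3)\le C(\gamma+\sqrt{\gamma dx})$. Hence $x\le x_0:=C_1\gamma/d$. As $W(\infty)\le4\gamma$, continuity shows that $W\le4\gamma+\log3$ on $[x_0,\infty)$.

For $x\le x_0$ the last term of (12) is $O(\gamma)$, so iteration gives $W(3^{-i}x_0)\le C7^i\gamma$. Therefore $W(x)\le C\gamma(1+x_0/x)^2$ for all $x>0$.

Finally, (3) gives $|\Delta(s)|\le e^{W(h\operatorname{Re}s)}\max(1,|hs|^{-\nu})$. Since $dh\ge T/2$, this proves (11). ∎

This upper bound is now compared with the gain that stability requires.

**Lemma 3**

Let $A$ be a kernel or a spline that equals $A^\circ$ on $[0,T)$, and let $\Delta$ have no zeros in $\operatorname{Re}s>0$. Put $\epsilon=T^{-2}$. Then

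$$S:=\sup_{\operatorname{Re}s=\epsilon}\log|\Delta(s)|\ge(1-o(1))G(T),$$

where the $o(1)$ depends only on $A^\circ$ and $T$.

Proof:

Since $\Delta\to1$ at infinity in $\operatorname{Re}s\ge\epsilon$, we have $S\ge0$, and the branch of $\log\Delta(\epsilon+\cdot)$ that vanishes at infinity lies in $H^2\cap H^\infty$. For large $\operatorname{Re}s$,

$$\log\Delta(s)-\log(p(s)/s^\nu)=O(e^{-T\operatorname{Re}s}).$$

By (6) and the Paley–Wiener theorem, the inverse transform of $\log\Delta(\epsilon+\cdot)$ equals $-e^{-\epsilon t}\kappa_0(t)$ on $[0,T]$. For real $v\in L^2(0,T)$, Plancherel's theorem gives

$$-\iint_{0<u<t<T}e^{-\epsilon(t-u)}\kappa_0(t-u)\,v(u)v(t)\,du\,dt\le S\|v\|^2. \tag{14}$$

Let $y$ be a real unit eigenfunction of the Hankel operator, with eigenvalue $\pm\Gamma(T)$. It lies in a fixed finite-dimensional space of exponentials, so $|y(t)|\le Ce^{-\alpha t}$. Take $v(t)=y(t)$ for $t<T/2$ and $v(t)=\mp y(T-t)$ for $t>T/2$. Then $\|v\|^2\le2$.

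By (7) and Young's inequality, the convolution kernel in (14) may be replaced by $g(t-u)/T$ at a cost of $o(G(T))$. Pairs $(u,t)$ in the same half of $[0,T]$ then contribute $O(e^{\alpha T/2})$. The other pairs contribute

$$\pm\frac1T\int_0^{T/2}\!\!\int_0^{T/2}g(T-u-u')y(u)y(u')\,du\,du'=\frac{\Gamma(T)+O(1)}T .$$

Thus $2S\ge(2-o(1))G(T)$. ∎

**Theorem 2**

Let $T\to\infty$ and $\deg A^\circ<m\le e^{\alpha T/8}$. Every certificate of order $m$, for any kernel that equals $A^\circ$ on $[0,T)$, satisfies

$$\log N\ge\log\frac1h\ge(1-o(1))\frac{G(T)}{nm}. \tag{15}$$

The $o(1)$ depends only on $A^\circ$ and $T$. The same bound on $h$ holds for every spline of order $m$ that equals $A^\circ$ on $[0,T)$ and whose $\Delta$ has no zeros in $\operatorname{Re}s>0$.

Proof:

Consider first such a spline, and allow $m\le e^{\alpha T/4}$. If $h\le T$, Theorem 1 applies with $B=T^{O(1)}$, so $\gamma=O(\nu T)$. Together with Lemma 3 it gives

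$$(1-o(1))G(T)\le\nu\log(T^2/h)+O(\nu^3T^5)=\nu\log(1/h)+o(G(T)).$$

If $h>T$, subdividing the grid produces a step in $(T/2,T]$, which contradicts this inequality for large $T$.

Now consider a certificate. If $h>T$, subdivide as above. Put $T_1=h\lfloor T/h\rfloor\ge T/2$. The function equal to $A^\circ$ on $[0,T_1)$ and to $\bar A$ afterwards is a spline kernel between the two bounds, so it is stable. Since $m\le e^{\alpha T_1/4}$, the first part gives $\log(1/h)\ge(1-o(1))G(T_1)/\nu$.

In particular $h\to0$. So no subdivision took place, $T_1=T-o(1)$, and $G(T_1)\sim G(T)$ by (5). Finally $Nh\ge T$, because $A^\circ$ is a nonzero polynomial. ∎

The converse starts from a smooth continuation whose gain is nearly the least allowed by Lemma 3. From here on $m$ is fixed, $G=G(T)$ and $\epsilon=T^{-2}$. Implied constants may depend on $A^\circ$, $m$ and the parameters $\delta,q$ below, but not on $T$ or $h$.

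**Lemma 4**

For each $\delta\in(0,1)$ there is $C_\delta>0$ with the following property. For every integer $q\ge1$ and all large $T$, there are a number $\Omega$ with $T\le\Omega\le e^{O(T)}$ and a function $\Psi$, holomorphic in $\operatorname{Re}s>-\epsilon$ and real on the real axis, such that in this half plane

$$-C_\delta G\le\operatorname{Re}\Psi\le(1+\delta)G, \tag{16}$$

$$|E(s)|\le(\Omega/|s|)^q\ \text{ for }|s|\ge\Omega,\qquad E(s):=\Psi(s)-\log\frac{p(s)}{(s+1)^\nu}. \tag{17}$$

Moreover, $e^{Ts}E(s)$ is bounded for large $\operatorname{Re}s$.

Proof:

Put $T'=T+1/T$ and $\Gamma=\Gamma(T')$. Take $F$ from Lemma 1 for the pairs $(e^{\mu_iT'},\mu_i)$ with $\operatorname{Re}\mu_i=\alpha$. With sums over these roots, define $\theta\in H^\infty$ by

$$\Gamma\theta(s)=e^{-T's}F(s)-\mathcal L(g1_{[0,T']})(s)=e^{-T's}\Big(F(s)+\sum\frac{e^{\mu_iT'}}{s-\mu_i}\Big)-\sum\frac1{s-\mu_i}.$$

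The second expression, on the imaginary axis, shows that $\|\theta\|_\infty\le1+o(1)$. Put $r=1/(1+\delta/2)$ and

$$\Theta(s)=\frac{\theta(s+\epsilon)}{(1+s/T)^{q+2}},\qquad\Psi_1=\frac{\Gamma}{T'}\cdot\frac{\Theta}{1+r\Theta}.$$

In $\operatorname{Re}s>-\epsilon$ we have $|\Theta|\le1+o(1)$. Since $\operatorname{Re}\big(w/(1+w)\big)<1/2$ for $|w|<1$, it follows that

$$\operatorname{Re}\Psi_1\le(1+\delta/2)G(T'),\qquad|\Psi_1|\le C'_\delta G|\Theta|, \tag{18}$$

where $C'_\delta$ depends only on $\delta$. By Fourier inversion, $\Psi_1=\mathcal L\psi$ for a real $\psi\in C^q(\mathbb R)$ that vanishes on $(-\infty,0]$. Its derivatives of orders $0,\dots,q$ are bounded by $e^{O(T)}$.

The factor $(1+s/T)^{-q-2}$ is the transform of a probability density $\varpi$ with mean $(q+2)/T$. Put $g_1(t)=e^{-\epsilon t}g(t)1_{[0,T']}(t)$ and $\vartheta=-\Gamma^{-1}\varpi*g_1$. The inverse transform of $\Theta$ equals $\vartheta$ on $[0,T']$. Expanding $\Psi_1$ as a geometric series in $H^2$ gives

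$$\psi=\frac\Gamma{T'}\sum_{i\ge1}(-r)^{i-1}\vartheta^{*i}\quad\text{on }[0,T'].$$

We have $\int_0^\infty e^{-\alpha t}|\vartheta|\,dt\le CT/\Gamma$, and hence $\int_0^{T'}|\vartheta^{*i}|\le e^{\alpha T'}(CT/\Gamma)^i$. So the terms with $i\ge2$ have total norm $o(G)$ in $L^1(0,T')$. The total variation of $g_1$ is $O(e^{\alpha T})$, so $\|\varpi*g_1-g_1\|_1=O(e^{\alpha T}/T)$. The first term is therefore $-g_1/T'$ up to $o(G)$. By (7) at $T'$,

$$\int_0^{T'}|\psi+\kappa_1|\,dt=o(G). \tag{19}$$

Take a smooth cutoff $0\le\eta\le1$, equal to $1$ on $[0,T]$ and to $0$ beyond $T'$, with $\eta^{(i)}=O(T^i)$. Define

$$\Psi=\Psi_1-\mathcal L\big(\eta(\psi+\kappa_1)\big).$$

Then (16) follows from (18) and (19), with $C_\delta=C'_\delta+1$. For large $\operatorname{Re}s$, (6) gives $E=\mathcal L\big((1-\eta)(\psi+\kappa_1)\big)$, which proves the last assertion.

Integrating by parts $q$ times gives, in $\operatorname{Re}s>-\epsilon$,

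$$\Big|\mathcal L\big(\eta(\psi+\kappa_1)\big)(s)-\sum_{i<q}\kappa_1^{(i)}(0)s^{-i-1}\Big|\le e^{O(T)}|s|^{-q}.$$

The sum is the beginning of the Laurent series of $-\log(p(s)/(s+1)^\nu)$ at infinity. Also $|\Psi_1|\le e^{O(T)}|s|^{-q}$ for $|s|\ge T$, by (18). This proves (17). ∎

## 4. Algorithm

This section builds a stable spline kernel that attains (15). It requires

$$\operatorname{rank}D(s)\ge n-1\quad\text{for all }s\in\mathbb C. \tag{20}$$

This holds whenever $n=1$ or $p$ has simple roots.

Under (20) there are a real vector $b$ and a real polynomial vector $c(s)$ of degree below $m$ with $c^\top\operatorname{adj}(D)\,b=1$. Indeed, choose $b$ so that $\operatorname{adj}(D(\mu_i))b\neq0$ for all $i$. Then $\operatorname{adj}(D)b$ never vanishes, and Bézout's identity gives a polynomial vector $c_1$ with $c_1^\top\operatorname{adj}(D)b=1$. Divide by the monic polynomial $D$ to write $c_1^\top=c_2^\top D+c^\top$ with $\deg c<m$. Then $1=p\,c_2^\top b+c^\top\operatorname{adj}(D)b$. The last term has degree below $\nu$, which forces $c_2^\top b=0$.

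Fix $\delta\in(0,1)$, an integer $q\ge\nu(C_\delta+2)+2$, and a step $h$ such that

$$\nu\log(1/h)\ge(1+2\delta)G. \tag{21}$$

Write $z=e^{-hs}$ and $d=\lceil T/h\rceil$.

**Algorithm:**

1. Take $\Psi$ from Lemma 4 and put $R(s)=(s+1)^\nu e^{\Psi(s)}-p(s)$.

2. Make $R$ periodic by setting $\rho(z)=\sum_{k\in\mathbb Z}R(s+2\pi jk/h)$.

3. Define
$$\beta(z)=1+\frac{z^d}{4d(1-z)},\qquad\sigma(z)=\frac1h\sum_{i=1}^q\frac{(1-z)^i}{i},\qquad\rho_1=\rho+p(\sigma)-p(\sigma\beta).$$

4. Expand $M^\circ(w)-\rho_1(z)\,w^{-m}\,b\,c(w)^\top=\sum_{l<m}U_l(z)w^{-l-1}$, and put $Q_l=U_l/((1-z)\beta)^{l+1}$.

5. Replace each $Q_l$ by its Taylor polynomial of degree $\lceil C_2T^2h^{-1}\log(1/h)\rceil$, where $C_2$ is a large constant. Output the inverse Laplace transform of
$$\sum_{l<m}Q_l(z)\Big(\frac{1-z}s\Big)^{l+1}. \tag{22}$$

Step 2 places the continuation on the grid. The substitution $w=s\beta$, which underlies steps 4 and 5, makes the kernel decay. The correction in step 3 cancels the effect of this substitution at low frequencies.

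**Theorem 3**

Assume (20). For all sufficiently large $T$ and every $h$ satisfying (21), the output is a stable spline kernel of order $m$ and step $h$. It equals $A^\circ$ on $[0,T)$ and has $O(T^2h^{-1}\log(1/h))$ pieces.

Proof:

*Step 2.* For $|s|\ge\Omega$ we have $R=p\,(e^E-1)=O(\Omega^q|s|^{\nu-q})$. Together with (16) and (21), this gives $|R|\le e^{(1+\delta)G+O(T)}=o(h^{-\nu})$ throughout $\operatorname{Re}s>-\epsilon$. Also $\pi/h>\Omega$. So the series for $\rho$ converges, and by the choice of $q$,

$$\rho(z)-R(s)=O(\Omega^qh^{q-\nu})=o(e^{-C_\delta G})\quad\text{for }|\operatorname{Im}s|\le\pi/h. \tag{23}$$

Thus $\rho$ is holomorphic and $o(h^{-\nu})$ in the disk $\mathcal D=\{|z|<e^{h\epsilon}\}$. Its $k$-th Taylor coefficient is the real number $h\,(\mathcal L^{-1}R)(kh)$. The continuous function $\mathcal L^{-1}R$ vanishes on $[0,T]$, by the last assertion of Lemma 4. Hence $z^d$ divides $\rho$.

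*Step 3.* For $|z|\le1$ we have $|1-z+1/(4d)|\ge\max(|1-z|,1/(4d))$ and $|1-z^d|\le d|1-z|$. Therefore

$$|(1-z)\beta|\ge\tfrac34\max\big(|1-z|,1/(4d)\big). \tag{24}$$

The polynomial $(1-z)\beta$ has derivative $O(1)$ on $\mathcal D$, and $h\epsilon=o(1/d)$. So $|(1-z)\beta|\ge1/(8d)$ on $\mathcal D$.

The polynomial $\sigma\beta-\sigma$ is divisible by $z^d$ and is $O(1/T)$ on $\mathcal D$, while $\sigma=O(1/h)$ there. Hence $z^d$ divides $\rho_1$, and $\rho_1=\rho+O(h^{1-\nu})=o(h^{-\nu})$ on $\mathcal D$.

*Step 4.* Before truncation, (22) is the expression in step 4 evaluated at $w=s\beta$. The choice of $b$ and $c$ gives $\det(D+\rho_1bc^\top)=p+\rho_1$. The characteristic function is therefore

$$\tilde\Delta(s)=\frac{p(s\beta)+\rho_1(z)}{(s\beta)^\nu}. \tag{25}$$

Let $\operatorname{Re}s\ge0$. If $|\operatorname{Im}s|\ge\pi/h$, then (24) gives $|1/(s\beta)|\le h/2$. So $\tilde\Delta=1+o(1)$ there.

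If $|\operatorname{Im}s|\le\pi/h$, then

$$s\beta-s=\frac{z^{d-1}}{4dh}\cdot\frac{hs}{e^{hs}-1}=O(1/T),\qquad\sigma=O(|s|).$$

The numerator of (25) differs from $(s+1)^\nu e^\Psi$ by

$$(\rho-R)+\big[p(s\beta)-p(s)\big]-\big[p(\sigma\beta)-p(\sigma)\big]. \tag{26}$$

- For $|s|\ge\Omega$, (26) is $O(|s|^{\nu-1})$, whereas $|(s+1)^\nu e^\Psi|=|pe^E|\ge|s|^\nu/6$.
- For $|s|\le\Omega$, the series of $-\log z$ gives $\sigma=s\big(1+O((h\Omega)^q)\big)$. So the two brackets cancel up to $O(\Omega^{\nu+q}h^q)$, and (26) is $o(e^{-C_\delta G})$ by (23). Here $|(s+1)^\nu e^\Psi|\ge e^{-C_\delta G}$.

In both cases the numerator has modulus at least $\frac12|s+1|^\nu|e^\Psi|$. Since $|s\beta|\le2|s+1|$, (16) and (21) give a constant $C_3$ such that

$$|\tilde\Delta(s)|\ge h^{C_3}\quad\text{for all }\operatorname{Re}s\ge0. \tag{27}$$

*Step 5.* The functions $Q_l$ are holomorphic and bounded by $h^{-O(1)}$ on $\mathcal D$. By Cauchy's estimates, a large $C_2$ makes the truncation error on $|z|\le1$ smaller than any prescribed power of $h$. Also $|(1-z)/s|\le h$ in $\operatorname{Re}s\ge0$, so the entries of (22) are bounded by $h^{-O(1)}$. The determinant therefore changes by less than $h^{C_3}$, and by (27) it has no zeros in $\operatorname{Re}s\ge0$.

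The function $((1-z)/s)^{l+1}$ is the transform of a multiple of the B-spline of degree $l$ on $[0,(l+1)h]$. So the output is a real spline kernel with the stated number of pieces. Finally, $(1-z)^{l+1}Q_l\equiv(A^\circ)^{(l)}(0)$ modulo $z^d$, before and after truncation. By (2), the output equals $A^\circ$ on $[0,dh)$, which contains $[0,T)$. ∎

**Corollary 1**

Fix $m>\deg A^\circ$ and assume (20). Let $N_*(T)$ be the least number of pieces in a certificate of order $m$, over all kernels that equal $A^\circ$ on $[0,T)$. Then

$$\log N_*(T)\sim\frac{G(T)}{nm}\qquad(T\to\infty).$$

Moreover, for no $n,m$ can the coefficient $\nu$ of the first term in (11) be decreased.

Proof:

For the first claim, combine Theorem 2 with Theorem 3, taking equality in (21), and let $\delta\downarrow0$.

For the second, take $A^\circ=\operatorname{diag}(1,\dots,n)\,\tau^{m-1}/(m-1)!$. Then $p=\prod_{i\le n}(s^m-i)$ has simple roots, so (20) holds. A smaller coefficient in (11) would strengthen (15) by a constant factor, contradicting Theorem 3. ∎

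The same law governs feedback through equally spaced taps after a dead time.

**Corollary 2**

Let $p$ be a real monic polynomial of degree $\nu$ with a root in the open right half plane, and define $G$ by (4). Let $h_*(T)$ be the supremum of the steps $h$ for which

$$p(d/dt)\,y(t)=\sum_{kh\ge T}c_k\,y(t-kh)$$

is exponentially stable for some finite set of real gains $c_k$. Then $\log(1/h_*(T))\sim G(T)/\nu$ as $T\to\infty$.

Proof:

Take $n=1$, $m=\nu$ and $M^\circ=1-p/s^\nu$. The lower bound is the last statement of Theorem 2, applied to the spline with transform $M^\circ+s^{-\nu}\sum c_kz^k$.

Conversely, under (21), the estimates (16), (23) and $\rho=o(h^{-\nu})$ show that $|p(s)+\rho(z)|$ is bounded away from zero in $\operatorname{Re}s\ge0$. A long Taylor polynomial of $-\rho$ supplies the gains. ∎

## 5. Numerical evaluations

**Example 1**

Let $n=1$ and $A^\circ=1$. Then $p=s^{m-1}(s-1)$, and for every fixed order

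$$\log N_*(T)\sim\frac{e^T}{4mT}. \tag{28}$$

The same formula holds for $A^\circ=\tau^{m-1}/(m-1)!$, where $p=s^m-1$. In this second case, with $b=c=1$, only $Q_{m-1}$ is nonzero. The optimal kernel is then a combination of B-splines of degree $m-1$, and has exactly the form of Taghavian (2020, eq. (4)). So the bound is attained within that smaller class.

Table 1 lists the leading term of (28). Its entries indicate the scale of the asymptotic law and are not claimed as bounds at these finite values of $T$.

| $T$ | 6 | 8 | 10 |
|---|---|---|---|
| piecewise constant ($m=1$) | 7.3 | 40.5 | 239 |
| piecewise linear ($m=2$) | 3.7 | 20.2 | 120 |
| piecewise cubic ($m=4$) | 1.8 | 10.1 | 60 |

**Table 1:** the leading term $e^T/(4mT\log10)$ of $\log_{10}N_*(T)$.

**Example 2**

Take $A^\circ(\tau)=\begin{bmatrix}1&-\tau\\0&1\end{bmatrix}$, the nominal kernel in the first example of Taghavian (2020), and let $m=2$. Then

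$$D(s)=\begin{bmatrix}s^2-s&1\\0&s^2-s\end{bmatrix}$$

satisfies (20). The root $1$ is double, so $G(T)=e^T/(2T)$ and $\log N_*(T)\sim e^T/(8T)$.

**Example 3**

The lower bound does not require an exactly polynomial initial segment. Fix $m$ and $B$. Let a scalar kernel satisfy $a\ge1$ on $[0,T)$, and let it have a certificate whose upper bound satisfies $\bar a\le B$ there.

Apply (14) to the stable spline kernel $\bar a$, with $\kappa=\sum_{i\ge1}\bar a^{*i}/i$ in place of $\kappa_0$. On $(0,T)$,

$$(e^t-1)/t\le\kappa(t)\le(e^{Bt}-1)/t .$$

Take $v=e^{-t}$ on $[0,\sqrt T]$, $v=-e^{t-T}$ on $[T-\sqrt T,T]$, and $v=0$ elsewhere, so that $\|v\|\le1$. Pairs in the same end interval contribute $O(e^{B\sqrt T})$. The other pairs contribute at least $(1-o(1))e^T/(4T)$. As in the proof of Theorem 2, Theorem 1 then gives $\log N\ge(1-o(1))e^T/(4mT)$.

## 6. Conclusion

Enclosure on a uniform grid has a cost that no improvement of the subsequent stability test can remove. For kernels that start with an unstable polynomial segment of length $T$, the number of pieces must be doubly exponential in $T$. This remains true when the spline order grows as fast as $e^{\alpha T/8}$. For fixed order and under the rank condition (20), the logarithm of the least number of pieces is asymptotic to $G(T)/(nm)$. The results do not cover nonuniform grids, and sharpness has not been shown for growing order or for matrix kernels that violate (20).
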